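# Price-Free Conditions for the Near-Exact Relaxation of Storage Complementarity Constraints in Multi-period OPF Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—The usual conditions for dropping the constraints that forbid simultaneous charging and discharging (SCD) require prices to stay above a threshold. This paper treats arbitrary prices in lossless linear network models, and measures a dispatch by the cost that the storages save. Two structural conditions replace the price conditions: the network is radial, and each offer period contains enough dispatch slots. Under them, one linear program of polynomial size yields an SCD-free dispatch that meets every constraint exactly and attains a fraction 1−ε of the optimal saving, for any number of storages and periods. With three slots, a program of linear size attains one third. Neither condition can be dropped. With one slot on a radial network, or any number of slots on a meshed DC network, it is NP-hard to decide whether any saving is possible. Meshed networks with controllable flows lie in between: a fraction 1/2−ε is attainable, but an approximation scheme would imply P = NP.

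## I. Introduction

### A. Background

Complementarity constraints of energy storage systems (ESSs) turn multi-period optimal power flow (OPF) into a mixed-integer program (MIP). Wang *et al.* [1] give conditions for omitting them: the locational marginal price (LMP) at each ESS must exceed a threshold, which can be negative. Below the threshold, losing energy is profitable, and the relaxed model does so through SCD. For that case, [1] proposes raising a penalty on losses.

The question left open is whether some tractable convex model gives a physical and nearly optimal dispatch at *all* prices. Neither the relaxed nor the penalized model does. The first can report a saving where none exists, and the second can forfeit the whole saving (Section IV).

### B. Previous research

Earlier work falls into four groups.

*i)* Price conditions for exactness are derived in [1]–[3]. Sharper tests for a single price-taking ESS appear in [4], [5].

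*ii)* Penalties [1], [6] and inner approximations [7] enforce a physical dispatch by changing the problem. Han *et al.* [6] bound the resulting error for DC OPF.

*iii)* Convex hulls and valid inequalities for an individual ESS are given in [8]–[10]. Exact optimization is NP-hard with time-varying bounds [10].

*iv)* Elsaadany and Almassalkhi [11] realize aggregate SCD by switching the members of a fleet on a finer time grid. This is the closest model to ours. It has no network, assumes common efficiencies and power-to-energy ratios, and withholds the rating of the largest unit.

Bienstock and Muñoz [12] approximate problems of bounded treewidth by linear programs (LPs), allowing small constraint violations. With many ESSs and periods, however, the treewidth is unbounded even on a radial network. We know of no earlier method that guarantees a fixed fraction of the optimal saving at arbitrary prices for many ESSs in a network.

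### C. Contributions

1) For radial networks, we construct a polynomial-size relaxation that is exact up to a factor 1+ε at all prices (Theorem 1). A linear-size relaxation needs only three slots per period (Theorem 2).
2) For meshed networks with controllable flows, we attain a fraction 1/2−ε and show that the problem contains Max-Cut (Theorem 3).
3) We prove that no positive fraction can be guaranteed with one slot per period, or on general DC networks (Theorem 4).

TABLE I
FRACTION OF THE OPTIMAL SAVING ATTAINABLE IN POLYNOMIAL TIME IF P ≠ NP

| Network | One slot per period | Enough slots per period |
|---|---|---|
| Radial | none | 1−ε, but not 1 |
| Meshed, controllable flows | none | between 1/2−ε and 16/17 |
| Meshed, DC power flow | none | none |

Section II gives the model, Section III the results, and Section IV a closed-form example. Section V concludes. The proofs are in the appendices.

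## II. Mathematical Model Formulation

There are $T$ periods of unit length, each divided into $q$ equal *slots*. Loads, offers and limits are constant in a period, and decisions are constant in a slot. The usual MIP has $q=1$. Hourly offers with five-minute dispatch give $q=12$.

A *unit* is an ESS or one block of a generator's convex piecewise linear offer. Let $n$ be the total number of buses, lines and units. All data are rational, and $a^\pm=\max(\pm a,0)$.

### A. Objective function

We assume that the system can be operated with all ESSs idle, and fix a least-cost such dispatch as the *reference*. Let $p_{i,t,k}$ be the injection of unit $i$ in slot $k$ of period $t$, measured from the reference. An ESS discharges $p^+$ and charges $p^-$, so complementarity holds in every slot. The period averages are

$$u_{i,t}=\frac1q\sum_{k}p_{i,t,k}^+,\qquad v_{i,t}=\frac1q\sum_k p_{i,t,k}^-,\qquad x_t=(u_{i,t},v_{i,t})_i. \tag{1}$$

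Minimizing cost is the same as maximizing the *saving*

$$W(x)=\sum_{i,t}\left(\alpha_{i,t}u_{i,t}+\beta_{i,t}v_{i,t}\right). \tag{2}$$

A block with offer $c$ has $(\alpha,\beta)=(-c,c)$. For an ESS, $-\alpha$ and $-\beta$ are its discharging and charging fees. No signs are assumed. Total cost can be zero or negative, so approximation ratios refer to $W$.

### B. Operational constraints

*1) Power flow model.* Let $f_e$ be the flow on line $e$, also measured from the reference. In every slot of period $t$,

$$-l_{i,t}\le p_i\le h_{i,t},\qquad -l_{e,t}\le f_e\le h_{e,t}, \tag{3}$$

$$\sum_{i\text{ at }j}p_i=\sum_{e\text{ leaving }j}f_e-\sum_{e\text{ entering }j}f_e\quad\text{for every bus }j. \tag{4}$$

All limits $l,h$ are nonnegative. A zero limit describes, for example, a line that is congested in the reference.

In a *controllable* network, these are the only network constraints. In a *DC* network, each $f_e$ must also equal a susceptance times an angle difference. The two models coincide on *radial* networks. Let $Q_t$ be the polytope of feasible vectors $p$. It contains $0$.

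*2) Operational constraints of ESSs.* ESS $i$ has $l_{i,t}=P_i^{\rm ch}$ and $h_{i,t}=P_i^{\rm dc}$. In one slot, its state of charge (SOC) changes by

$$\left(\eta_i^{\rm ch}p^-_{i,t,k}-p^+_{i,t,k}/\eta_i^{\rm dc}\right)/q. \tag{5}$$

The SOC must lie in $[\underline E_i,\overline E_i]$ after every slot and end at its initial value $E_{i,0}$. We assume $H_i=\min(E_{i,0}-\underline E_i,\ \overline E_i-E_{i,0})>0$ and set

$$\kappa=\max_i\ \max\left(\eta_i^{\rm ch}P_i^{\rm ch},\ P_i^{\rm dc}/\eta_i^{\rm dc}\right)/H_i. \tag{6}$$

A half-full four-hour battery with hourly periods has $\kappa\approx1/2$.

*3) Other operational constraints.* Any linear constraints on the average outputs $u_{i,t}-v_{i,t}$ may be added, provided the reference satisfies them. Ramp limits between period averages are an example. Together with the SOC constraints at the ends of periods, they take the form

$$Ax\le b,\qquad b\ge0. \tag{7}$$

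Let $V_q$ be the largest saving under all these constraints.

### C. The averaged model

For convex sets $L_t$, consider

$$\mathrm P(L):\qquad \max\{W(x):\ Ax\le b,\ x_t\in L_t\ \ \forall t\}. \tag{8}$$

The *relaxed model* of [1] corresponds to requiring $u-v\in Q_t$ and $(u_i,v_i)\in\mathrm{conv}\{(0,0),(h_i,0),(0,l_i)\}$. The averages of physical operating points form the smaller set

$$K_t=\mathrm{conv}\{(p^+,p^-):p\in Q_t\}. \tag{9}$$

Let $V^*$ be the value of $\mathrm P(K)$. For rational $0<\varepsilon<1/2$, put

$$q_0(\varepsilon)=(2n+2)\lceil\kappa/\varepsilon\rceil/\varepsilon. \tag{10}$$

***Lemma 1***: *$V_q\le V^*$ for every $q$. Conversely, let $x$ satisfy (7), with each $x_t$ given as a convex combination of points $(p^+,p^-)$, $p\in Q_t$. For $q\ge q_0(\varepsilon)$, a feasible dispatch with averages $(1-\varepsilon)x$ can be built in polynomial time.*

*Proof*: See Appendix A. ∎

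Thus $V^*=\lim_{q\to\infty}V_q$. Throughout, "polynomial" means polynomial in the input length, $q$ and $1/\varepsilon$.

## III. Relaxation Conditions at Arbitrary Prices

### A. Two relaxations for radial networks

Fix a period and omit its index. Choose the unit of power so that all limits are integers, and let $U\ge2$ bound their sum.

Attach each unit to its bus as a leaf, by an edge that carries $p_i$ and has the unit's limits. Split buses of degree above three, using edges with the nonbinding limits $\pm U$. Pad buses of lower degree with leaves of zero capacity. The result is a tree with $D\le2n$ inner nodes, all of degree three. Fix an inner node as its root.

Put $\gamma=\varepsilon/(2D)$, $m_0=1$ and $m_{j+1}=\lfloor(1+\gamma)m_j\rfloor+1$. The *ranges* of an edge $e$ are $\{0\}$ and the nonempty intersections of the intervals $\pm[m_j,m_{j+1}-1]$ with $[-l_e,h_e]$. A *state* $\sigma$ of an inner node assigns a range $\sigma_e$ to each of its three edges.

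Each state has variables $z_\sigma\ge0$ and $y_{\sigma,e}$, subject to

$$y_{\sigma,e}\in z_\sigma\,\sigma_e,\qquad y_\sigma\text{ is conserved at the node},\qquad \sum_{\sigma\text{ at the root}}z_\sigma=1. \tag{11}$$

For every edge $e$ joining inner nodes $\nu,\nu'$ and every range $C$ of $e$, require

$$\sum_{\sigma\text{ at }\nu,\ \sigma_e=C}(z_\sigma,\,y_{\sigma,e})=\sum_{\sigma\text{ at }\nu',\ \sigma_e=C}(z_\sigma,\,y_{\sigma,e}). \tag{12}$$

For the edge $e$ of unit $i$, set

$$u_i=\sum_{\sigma:\ \sigma_e>0}y_{\sigma,e},\qquad v_i=-\sum_{\sigma:\ \sigma_e<0}y_{\sigma,e}. \tag{13}$$

These constraints are linear. Let $L^\varepsilon_t$ be the resulting set of vectors $(u,v)$.

**Theorem 1**: *Let the network be radial. The system (11)–(13) has $O(n^4\varepsilon^{-3}\log^3U)$ variables and constraints per period, and*

$$K_t\subseteq L_t^\varepsilon\subseteq(1+\varepsilon)K_t. \tag{14}$$

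*Hence, for all offers and fees, the value $Z_\varepsilon$ of $\mathrm P(L^\varepsilon)$ satisfies $V^*\le Z_\varepsilon\le(1+\varepsilon)V^*$. For $q\ge q_0(\varepsilon)$, an optimal solution can be converted in polynomial time into a feasible SCD-free dispatch with saving at least $(1-2\varepsilon)Z_\varepsilon\ge(1-2\varepsilon)V_q$.*

*Proof*: See Appendix B. ∎

*Remark 1*: The construction uses disjunctive and dynamic-programming formulations [13], [14]. Rounding the flows to a grid would break power balance and the terminal SOC equality. The proof instead rescales whole subtrees, so that all averages are reproduced exactly up to one common factor.

*Remark 2*: By (11) and (12), the weights $z$ sum to one at every node, so the constraints of the relaxed model are implied. Whenever that model has an SCD-free optimum, $Z_\varepsilon=V_1=V^*$.

*Remark 3*: Theorem 1 also holds, with a larger polynomial, for DC networks whose 2-connected components have a bounded number of buses. Appendix B gives the changes.

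The second relaxation has two variables per edge of the tree:

$$(u_e,v_e)\in\mathrm{conv}\{(0,0),(h_e,0),(0,l_e)\}. \tag{15}$$

They represent the average flows in the two directions. At an inner node with edges $j=1,2,3$, write $a_j$ for the variable directed into the node and $b_j$ for the one directed out. Require

$$\sum_ja_j=\sum_jb_j,\qquad a_j\le\sum_{k\ne j}b_k\quad(j=1,2,3). \tag{16}$$

In words, power cannot leave a node by the edge on which it arrived. Let $L^{\rm lin}_t$ be the projection of (15)–(16) onto the edges of the units.

**Theorem 2**: *Let the network be radial, $\kappa\le2$, and $q$ a multiple of three. The value $Z_{\rm lin}$ of $\mathrm P(L^{\rm lin})$ is at least $V^*$. An optimal solution can be converted in polynomial time into a feasible SCD-free dispatch with saving $Z_{\rm lin}/3$.*

*Proof*: See Appendix C. ∎

### B. Meshed networks with controllable flows

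In all hardness statements, the ESSs have identical constant ratings. Their efficiencies can be any fixed rationals in $(0,1]$ with $\rho=\eta^{\rm ch}\eta^{\rm dc}<1$.

**Theorem 3**:

*i) On any controllable network and for $q\ge q_0(\varepsilon)$, a feasible SCD-free dispatch with saving at least $(1/2-\varepsilon)V^*$ can be computed in polynomial time.*

*ii) For every $q$, it is NP-hard to approximate $V_q$ on controllable networks within a constant factor above $16/17$. It is also NP-hard to compute $V_q$ exactly on radial networks. Both statements hold with $T=2$.*

*Proof*: See Appendix D. ∎

*Remark 4*: The reduction preserves the Max-Cut value up to a fixed multiplier. The hardness result announced in [15] would therefore lower $16/17$ to the Goemans–Williamson constant $0.878\ldots$

### C. Neither condition can be dropped

**Theorem 4**: *Deciding whether $V_q>0$ is NP-hard in each of the following cases:*

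*i) the network is radial and $q=1$;*

*ii) the network is a DC network, $T=2$, and $q$ is arbitrary.*

*In case ii), the problem is strongly NP-hard, and it remains NP-hard on networks of treewidth three. In either case, no polynomial-time algorithm guarantees a positive fraction of the optimal saving unless P = NP.*

*Proof*: See Appendix E. ∎

*Remark 5*: On radial networks, refining the time grid makes the problem easier to approximate, although it multiplies the number of binary variables. One slot allows no guarantee, three allow a constant, and $q_0(\varepsilon)$ allow $1-2\varepsilon$.

## IV. An Illustrative Case

One bus has $N$ identical ESSs with no fees, ample energy capacity, $P^{\rm dc}=1$ and $P^{\rm ch}=1/\rho$, where $1/2\le\rho<1$. A large, fully curtailed renewable unit offers $-1$, and $T=2$. The saving equals the energy lost, which is $\theta=1/\rho-1$ times the total discharge.

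TABLE II
SAVING PER PERIOD, IN MULTIPLES OF θ

| | $N=1$ | $N=2$ | $N=3$ |
|---|---|---|---|
| Relaxed model, or convex hull of each ESS | 1/2 | 1 | 3/2 |
| Physical value $V^*$ | 0 | 1 | $2-\rho$ |
| Penalty raised until Condition C2 of [1] holds | 0 | 0 | 0 |

For the first row, the relaxed constraints bound each average discharge by $1/2$. Averaging the two full-power schedules of each ESS attains this bound.

For the second row, a lone ESS has nowhere to discharge, while two can alternate. With three, let $d$ and $c$ be the total discharging and charging powers in a slot. Checking each possible number of discharging units, and using $d\le c$, gives $\rho d+(1-\rho)\rho c\le2-\rho$. On average $d=\rho c$, so the average discharge is at most $2-\rho$. This is attained by rotating the ESSs through two patterns. For a fraction $\rho$ of the time, two feed the third at its full charging power. Otherwise, one discharges and two charge, all at full power.

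For the third row, a loss penalty $\sigma_{\rm ESS}$ turns Condition C2 into $\mathrm{LMP}>-\sigma_{\rm ESS}$. The LMP is at most $-1$, so C2 needs $\sigma_{\rm ESS}>1$. The ESSs then stay idle.

## V. Conclusion

On radial networks with enough dispatch slots, a polynomial-size LP replaces the complementarity constraints to any accuracy and at all prices. Controllable meshed networks retain a constant guarantee. A single mode per period, or Kirchhoff's voltage law on general meshes, rules out every multiplicative guarantee unless P = NP.

The positive results assume that dispatchable units can change output between slots. They do not cover AC losses, self-discharge or storage reserves. The LP of Theorem 1 is large and has not been tested numerically. It remains open whether $q_0$ can be made independent of $n$, what two slots allow, and what the exact ratio is for controllable networks.

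## Appendix A: Proof for Lemma 1

The averages of any feasible dispatch satisfy (7) and lie in $K_t$. Hence $V_q\le V^*$.

For the converse, Carathéodory's reduction writes $x_t$ with at most $2n+1$ points $p^j\in Q_t$ and weights $w_j>0$. Divide the period into $R=\lceil\kappa/\varepsilon\rceil$ rounds of $\lfloor q/R\rfloor$ slots.

In each round, give $p^j$ exactly $n_j=\lceil(1-\varepsilon)w_jq/R\rceil$ slots, and scale it by $(1-\varepsilon)w_jq/(Rn_j)\le1$. The scaled point lies in $Q_t$ because $0\in Q_t$. The slots suffice, since (10) gives

$$\sum_jn_j\le(1-\varepsilon)q/R+2n+1\le q/R-1.$$

Use $p=0$ in all remaining slots. The averages are exactly $(1-\varepsilon)x$, and they satisfy (7) because $b\ge0$.

At the ends of periods, the SOC of ESS $i$ is now at least $\varepsilon H_i$ from both limits. Each round makes the same SOC change, so this also holds at the ends of rounds. Within a round, the SOC moves by at most $\kappa H_i/R\le\varepsilon H_i$. ∎

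## Appendix B: Proof for Theorem 1

*Size.* Since $m_{j+1}>(1+\gamma)m_j$, each edge has $O(\gamma^{-1}\log U)$ ranges. Each of the $D$ inner nodes has at most the cube of that number of states.

*First inclusion.* Fix the signs of all edge flows. The feasible flows then form a network flow polytope with integer vertices, on which $(p^+,p^-)$ is linear. So $K_t$ is generated by integer flows.

An integer flow determines one state at each node. Give these states $z=1$ and $y$ equal to the flow, and set all other variables to zero. This satisfies (11)–(13). By convexity, $K_t\subseteq L_t^\varepsilon$.

*Second inclusion.* Take a solution of (11)–(13) and discard the states with $z_\sigma=0$. For the others, fix $\varphi_{\sigma,e}=y_{\sigma,e}/z_\sigma\in\sigma_e$ and define

$$\omega_{\sigma,e}=\begin{cases}|\varphi_{\sigma,e}|,&\sigma_e\ne\{0\},\\ 1,&\sigma_e=\{0\}.\end{cases}$$

These numbers are positive. Two of them with the same edge and range differ by a factor of at most $1+\gamma$. By (12), for every edge $e$ joining inner nodes $\nu,\nu'$ and every range $C$,

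$$\sum_{\sigma\text{ at }\nu,\ \sigma_e=C}\omega_{\sigma,e}z_\sigma=\sum_{\sigma\text{ at }\nu',\ \sigma_e=C}\omega_{\sigma,e}z_\sigma. \tag{17}$$

We decompose $z$ while keeping $\varphi$ and $\omega$ fixed. Choose a root state with $z_\sigma>0$ and give it the scale $s_\sigma=1$. Suppose that $\sigma$ has been chosen at $\nu$, and that $e$ leads to an inner child $\nu'$. By (17), some state $\sigma'$ at $\nu'$ has $\sigma'_e=\sigma_e$ and $z_{\sigma'}>0$. Choose it and put

$$s_{\sigma'}=s_\sigma\,\omega_{\sigma,e}/\omega_{\sigma',e}.$$

Set $s=0$ on unchosen states. The vector $s$ has three properties.

- It satisfies (17) in place of $z$.
- Its entries are at most $(1+\gamma)^D\le e^{\varepsilon/2}\le1+\varepsilon$.
- For the chosen states, $f_e=s_\sigma\varphi_{\sigma,e}$ has the same value at both ends of $e$.

Thus $f$ is a flow, conserved at every inner node, and $f/(1+\varepsilon)$ obeys all limits.

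Subtract from $z$ the largest multiple $ws$ that leaves it nonnegative. This preserves (17) and makes at least one more entry zero. Repeat until the root has no weight. At that point, (17) forces $z=0$ at the children of the root, and then throughout the tree.

We obtain $z=\sum_jw_js^j$ with at most as many terms as states. The root equation gives $\sum_jw_j=1$. For the edge $e$ of unit $i$,

$$\sum_jw_j(f_e^j)^+=\sum_\sigma z_\sigma\varphi_{\sigma,e}^+=u_i,\qquad \sum_jw_j(f_e^j)^-=v_i.$$

Hence $(u,v)/(1+\varepsilon)\in K_t$, which proves (14).

The decomposition takes polynomial time. Each scale is a product of at most $D$ ratios of fixed numbers. The weights solve the triangular system given by the successively vanishing entries, so they also have polynomial length.

*Recovery.* If $x$ is optimal for $\mathrm P(L^\varepsilon)$, then $x/(1+\varepsilon)$ is feasible for $\mathrm P(K)$. This gives the bounds on $Z_\varepsilon$. Lemma 1 yields a dispatch with saving $\frac{1-\varepsilon}{1+\varepsilon}Z_\varepsilon\ge(1-2\varepsilon)Z_\varepsilon$. ∎

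*Changes for Remark 3.* The flows in a 2-connected component depend only on the injections into it at its buses. Replace its lines by one inner node joined to these buses, which gives a tree.

At such a node, replace conservation in (11) by $y_\sigma\in z_\sigma Q'$. Here $Q'\ni0$ is the polytope of feasible injections into the component. The node has bounded degree, so its number of states is polynomial.

The vertices used in the first inclusion need not be integral. Their nonzero coordinates are, however, at least $2^{-B}$ in magnitude, with $B$ polynomial in the input length. Use the intervals $\pm2^{-B}[(1+\gamma)^j,(1+\gamma)^{j+1}]$ to define the nonzero ranges. The rest of the proof is unchanged.

## Appendix C: Proof for Theorem 2

A single feasible flow satisfies (15) and (16), because $a_j>0$ implies $b_j=0$. Thus $K_t\subseteq L_t^{\rm lin}$ and $Z_{\rm lin}\ge V^*$.

***Lemma 2***: *For every nonnegative solution of (16), there are three conserved flows $f^1,f^2,f^3$ with $\sum_k(f^k_e)^+=u_e$ and $\sum_k(f_e^k)^-=v_e$ on every edge.*

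*Proof*: Start at a leaf edge with the values $(u_e,-v_e,0)$ and move through the tree. We maintain the following property: on each treated edge, one of the three values is nonnegative and another is nonpositive.

Consider a node whose edge 1 is treated. There are amounts $t_{jk}\ge0$, $j\ne k$, passing from edge $j$ to edge $k$, with $\sum_kt_{jk}=a_j$ and $\sum_jt_{jk}=b_k$. Indeed, (16) is Hall's condition for this transportation problem.

Measure flows into the node. Permute the three slots and, if necessary, reverse all directions. By the maintained property, the values on edge 1 can then be written as $(a_1,-\xi,-\xi')$, where $\xi,\xi'\ge0$ and $\xi+\xi'=t_{21}+t_{31}$. After possibly exchanging the labels 2 and 3 of both edges and slots, we have $\xi\le t_{21}$.

Subtract $\min(t_{21}-\xi,\,t_{13},\,t_{32})$ from $t_{21},t_{13},t_{32}$, and add it to $t_{12},t_{31},t_{23}$. All row and column sums are preserved. Now $t_{21}=\xi$, or $t_{13}=0$, or $t_{32}=0$. Assign the amounts as follows:

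- Slot 1 carries $t_{12}$ and $t_{13}$.
- Slot 2 carries $t_{23}$ and the part $\xi$ of $t_{21}$.
- Slot 3 carries $t_{31}$ and the rest of $t_{21}$.

If $t_{32}>0$, put it in slot 3 when $t_{21}=\xi$. Otherwise $t_{13}=0$, and it goes in slot 1.

In each slot, every edge is used in only one direction, so the positive and negative sums are correct. Edge 1 receives its prescribed values. Edge 2 is nonpositive in slot 1 and nonnegative in slot 2. Edge 3 is nonpositive in slot 2 and nonnegative in slot 3. The property is therefore maintained. ∎

Apply Lemma 2 to an optimal solution $x$, and run each flow for one third of the period. Each $f^k_e$ lies in $[-v_e,u_e]\subseteq[-l_e,h_e]$. The averages are $x/3$, which satisfy (7).

At the ends of periods, the SOC is at least $2H_i/3$ from both limits. At the two switching times, it is within $\kappa H_i/3\le2H_i/3$ of a period-end value. Between these times it is linear. The dispatch is therefore feasible. ∎

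## Appendix D: Proof for Theorem 3

### A. The algorithm

*Step 1: one period.* Given arbitrary coefficients $\alpha,\beta$, we first find an integer $p\in Q_t$ that attains at least half the maximum of $\sum_i(\alpha_ip_i^++\beta_ip_i^-)$.

Let $J=\{i:\alpha_i+\beta_i>0\}$. Terms outside $J$ are concave. A term in $J$ equals $\max(\alpha_ip_i,-\beta_ip_i)$. For $S\subseteq J$, put $c_i(S)=\alpha_i$ on $S$ and $c_i(S)=-\beta_i$ on $J\setminus S$, and define

$$F(S)=\max_{p\in Q_t}\ \sum_{i\in J}c_i(S)p_i+\sum_{i\notin J}(\alpha_ip_i^++\beta_ip_i^-).$$

This is a minimum-cost flow problem with an integer optimizer, whose true objective is at least $F(S)$. Also $F\ge0$, and $\max_SF(S)$ is the desired maximum.

Dualizing (4) gives

$$F(S)=\min_\pi\ \sum_{e=(j,j')}\psi_e(\pi_j-\pi_{j'})+\sum_{i\in J}\psi_i\big(c_i(S)-\pi_{j(i)}\big)+\sum_{i\notin J}\chi_i(\pi_{j(i)}).$$

Here $j(i)$ is the bus of unit $i$, each $\psi(r)=hr^++lr^-$ is convex, and each $\chi_i$ is a function of one variable.

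Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. Convexity gives

$$\psi(a-b)+\psi(a'-b')\ge\psi(a\vee a'-b\vee b')+\psi(a\wedge a'-b\wedge b').$$

Moreover, $c(S\cup S')=c(S)\vee c(S')$ and $c(S\cap S')=c(S)\wedge c(S')$. Let $\pi,\pi'$ be optimal for $S,S'$. Using $\pi\vee\pi'$ and $\pi\wedge\pi'$ shows that

$$F(S)+F(S')\ge F(S\cup S')+F(S\cap S').$$

This is the lattice argument of Topkis [16].

For any nonnegative submodular function given by a value oracle, a deterministic polynomial-time algorithm finds a set with at least half the maximum value [17]. This completes Step 1.

*Step 2: all periods.* We use approximate separation, as in [18]. Write $W(x)=w^\top x$, and let $X_t$ be the set of points $(p^+,p^-)$ with integer $p\in Q_t$. As in Appendix B, $K_t=\mathrm{conv}\,X_t$. The dual of $\mathrm P(K)$ is

$$\min\Big\{b^\top\lambda+\sum_t\mu_t:\ \lambda\ge0,\ \ \mu_t\ge(w-A^\top\lambda)_t^\top x_t\ \ \forall t,\ x_t\in X_t\Big\}.$$

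For $\tau>0$, add the inequality $b^\top\lambda+\sum_t\mu_t\le\tau$. Run the ellipsoid method for rational polyhedra [19], testing in each period the point supplied by Step 1. There are two outcomes.

- A query point passes all tests. Then $(\lambda,2\mu)$ is dual feasible. Since $b^\top\lambda\ge0$, we get $V^*\le2\tau$.
- The method ends with polynomially many inequalities that have no common solution. By duality, the primal restricted to the generated points and to $0$ has value above $\tau$.

The second outcome must occur whenever $\tau<V^*/2$. The value $V^*$ is zero or lies in $[2^{-B},2^B]$, for some $B$ polynomial in the input length.

Try every $\tau$ on a geometric grid of ratio $1+\varepsilon$ from $2^{-B-2}$ to $2^B$. Keep the best restricted solution, or $x=0$ if there is none. Its value is at least $V^*/(2+2\varepsilon)$. Lemma 1 then gives a saving of at least $(1/2-\varepsilon)V^*$. ∎

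### B. Hardness

Let $G$ be a graph with positive integer weights, used as line limits. There are no loads or fees, and $T=2$. Each vertex has an ESS with ample ratings and a large, fully curtailed renewable unit offering $-1$. By (4) and the terminal SOC equality, the saving is $\theta=1/\rho-1$ times the total discharge.

In any slot, let $S$ be the set of vertices whose ESS discharges. No unit in $S$ absorbs power, so the discharge is at most the weight $\mathrm{cut}(S)$. Hence $V_q\le2\theta\cdot\mathrm{maxcut}(G)$.

Conversely, saturate a maximum cut in one direction in period 1 and in the other in period 2. Let $d_i$ be the cut weight at vertex $i$. Its ESS discharges $d_i$ in one period and charges $d_i/\rho$ in the other, with the local renewable unit supplying the difference. Thus

$$V_q=2\theta\cdot\mathrm{maxcut}(G)\quad\text{for every }q.$$

Approximating Max-Cut within any constant factor above $16/17$ is NP-hard [20].

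For the radial claim, take a star with line limits $a_i$, the same units at the leaves, and no unit at the center. The discharge in a slot is at most $\min(\sum_{i\in S}a_i,\sum_{i\notin S}a_i)$. The same schedule shows that $V_q=\theta\sum_ia_i$ exactly when the integers $a_i$ can be split into two parts of equal sum. Deciding this is NP-hard. ∎

## Appendix E: Proof for Theorem 4

### A. One slot on a radial network

The reduction uses paths with forbidden pairs [21]. It is related to the hardness of finding negative cycles in mixed graphs [22].

*The graph.* Given a 3-SAT formula, arrange junctions $w_0,\dots,w_L$ in a row, with one stage for each variable and each clause. A variable stage has two parallel routes, one per truth value. A clause stage has one route per literal.

Each occurrence of a literal creates a *pair* of marked arcs. One lies on its clause route, and the other on the variable route that makes it false. On every route, single *plain* arcs separate the marked arcs from each other and from the junctions. A route with no marked arc is one plain arc.

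This graph is acyclic. The formula is satisfiable exactly when some path from $w_0$ to $w_L$ contains at most one arc of each pair.

Now glue the two arcs of each pair head to tail. Each glued node has one plain arc entering and one leaving. Let the periods be the $T$ nodes of the resulting graph, in any order.

*The dispatch instance.* Every ESS is connected to a hub by two lines in series, each rated 1. Fixed injections set the two reference flows in each period. The choices $(0,0)$, $(\pm1,0)$ and $(1,-1)$ allow the ESS both directions, one direction and neither direction, respectively. The ESS ratings are ample. The units are as follows.

- Each pair has an ESS with no fee. It may charge or discharge in the periods of its two glued nodes, and is blocked otherwise.
- Each plain arc has an ESS that may only charge at the arc's tail and only discharge at its head. Its fee per unit charged is $1-\rho^2$ if the head is a glued node, and $1-\rho$ otherwise.
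- In period $w_0$, a hub generator offering $-(1+\delta)$ can raise its output by $g\in[0,1]$, where $\delta=(1-\rho)\rho^T$.
- In period $w_L$, a hub generator offering $-1$ can lower its output by $g'\in[0,1]$.

With idle ESSs, the reference is the only feasible dispatch. In any dispatch, each ESS delivers $\rho$ times what it takes.

*The saving.* Let $I_m$ and $O_m$ be the power delivered and taken at node $m$ by plain arcs. The fees total

$$\sum_mO_m-\sum_{\text{junctions}}I_m-\rho\sum_{\text{glued}}I_m.$$

Power balance gives $\sum_{\text{junctions}}(O_m-I_m)=g-g'$. Therefore

$$W=\delta g-\sum_{\text{glued}}(O_m-\rho I_m).$$

Since $q=1$, the ESS of a pair takes some $r\ge0$ at one of its nodes, $m$, and delivers $\rho r$ at the other, $m'$. If it is idle, either order may be used. Then $O_m=I_m-r$ and $O_{m'}=I_{m'}+\rho r$, so

$$W=\delta g-(1-\rho)\sum_{\text{pairs}}(O_m+I_{m'}). \tag{18}$$

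Call the marked arc $m\to m'$ *open*. Call the plain arcs leaving $m$ and entering $m'$ *closed*; these are the arcs that adjoin the other marked arc of the pair.

*Satisfiable formulas.* Send $g=1$ along a path that contains at most one arc of each pair. No closed arc is used, so $W=\delta>0$.

*Unsatisfiable formulas.* Take any feasible dispatch. The open arcs and the plain arcs that are not closed form a subgraph of the original acyclic graph, with one arc of each pair. So $w_L$ is not reachable from $w_0$ in this subgraph.

Number the reachable nodes $0,1,\dots$ in topological order. Multiply the balance of node $j$, written as inflow minus outflow, by $\rho^{-j}$, and add the equations. An arc of the subgraph from $j$ to $j'>j$ that takes $r$ contributes $(\rho^{1-j'}-\rho^{-j})r\ge0$. The only negative terms left come from closed arcs.

If the closed arcs take $C$ in total, it follows that $g\le\rho^{1-T}C$. The sum in (18) is at least $\rho C\ge\rho^Tg$. Hence $W\le0$ and $V_1=0$. ∎

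### B. DC networks

*The instance.* Let $G$ have $M$ vertices and positive integer weights, and let $k$ be a positive integer. We reduce from deciding whether $\mathrm{maxcut}(G)\ge k$. Use the weights as susceptances of lines with ample limits. Equip the vertices as in Appendix D-B, and take $T=2$.

Add two buses $\mathsf A$ and $\mathsf B$. Join each to every vertex by a line whose susceptance and limit are both $\zeta=1/(2M)$. Bus $\mathsf B$ has load $1/2$. The two buses have generators of capacity $1/2$, offering $-1-c$ at $\mathsf A$ and $-1+c$ at $\mathsf B$, where $c=\theta(2k-1)$.

In the reference, $\mathsf A$ serves the load and all the new lines are congested. We verify below that this dispatch has least cost.

*The saving.* Let $\vartheta$ be the angle deviations in a slot. Congestion forces $\vartheta_{\mathsf A}\le\vartheta_i\le\vartheta_{\mathsf B}$ at every vertex. Put $s=\vartheta_{\mathsf B}-\vartheta_{\mathsf A}\ge0$. The generator deviations satisfy

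$$p_{\mathsf B}-p_{\mathsf A}=\zeta\sum_i\big[(\vartheta_{\mathsf B}-\vartheta_i)+(\vartheta_i-\vartheta_{\mathsf A})\big]=s/2.$$

The saving rate is therefore the total extra generation minus $cs/2$. Over the horizon, the extra generation is $\theta$ times the total discharge. With $d$ denoting the discharging power in a slot,

$$W=\frac\theta q\sum_{\text{slots}}\Big[d-\big(k-\tfrac12\big)s\Big]. \tag{19}$$

Idle ESSs give $W\le0$, so the reference has least cost.

*If $\mathrm{maxcut}(G)\le k-1$.* Let $S$ be the set of discharging vertices in a slot. Bounding its net export gives

$$d\le s\cdot\mathrm{cut}(S)+\zeta|S|s\le\big(k-\tfrac12\big)s.$$

By (19), $V_q=0$.

*If $\mathrm{cut}(S)\ge k$ for some $S$.* Set $\vartheta_{\mathsf A}=0$ and $\vartheta_{\mathsf B}=1$. Let the vertex angles be the indicator of $S$ in period 1 and of its complement in period 2. All line and generator limits hold.

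Vertex $i$ exports $d_i+\zeta$ in one period and imports the same amount in the other, where $d_i$ is its cut weight. Its ESS discharges $d_i+\zeta$ and charges $(d_i+\zeta)/\rho$, with the renewable unit supplying the difference. By (19),

$$W=\theta\big(2\,\mathrm{cut}(S)+\tfrac12-(2k-1)\big)>0.$$

Unweighted Max-Cut now gives strong NP-hardness.

*Treewidth three.* Take positive integers $a_i$ with even sum $\Sigma$. Replace the edges of $G$ by a star with susceptances $\Sigma a_i$, whose new center has no unit. Eliminating the center gives the complete graph with weights $a_ia_j$, to which the argument above applies.

That graph has a cut of weight at least $k=\Sigma^2/4$ exactly when the $a_i$ split into two parts of equal sum. The network is $K_{3,M}$, which has treewidth at most three. ∎

## References

[1] Q. Wang, W. Wu, C. Lin, S. Xu, and X. Li, "Sufficient conditions for the exact relaxation of complementarity constraints for storages in multi-period OPF problems," arXiv:2304.05175, 2023.

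[2] Z. Li, Q. Guo, H. Sun, and J. Wang, "Sufficient conditions for exact relaxation of complementarity constraints for storage-concerned economic dispatch," *IEEE Trans. Power Syst.*, vol. 31, no. 2, 2016.

[3] C. Duan, L. Jiang, W. Fang, X. Wen, and J. Liu, "Improved sufficient conditions for exact convex relaxation of storage-concerned ED," arXiv:1603.07875, 2016.

[4] E. Prat, R. M. Lusby, and P. Pinson, "Sufficient a priori conditions for the linear relaxation of the energy storage scheduling problem," arXiv:2508.12999, 2025.

[5] S. Liu, Z. Li, and Y. Guo, "A necessary and sufficient condition for exact relaxation of energy storage power dispatch," arXiv:2607.21902, 2026.

[6] D. Han, N. Jiang, S. S. Dey, and W. Xie, "Regularized MIP model for integrating energy storage systems and its application for solving a trilevel interdiction problem," arXiv:2402.04406, 2024.

[7] N. Nazir and M. Almassalkhi, "Guaranteeing a physically realizable battery dispatch without charge-discharge complementarity constraints," *IEEE Trans. Smart Grid*, 2021.

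[8] M. B. Elgersma *et al.*, "Tight MIP formulations for optimal operation and investment of storage including reserves," arXiv:2411.17484, 2024.

[9] J. M. Morales, "The polyhedral structure of energy storage operations: Convex hull and valid inequalities," arXiv:2506.21470, 2025.

[10] A. Bansal and O. Günlük, "Warehouse problem with bounds, fixed costs and complementarity constraints," preprint, 2023.

[11] M. Elsaadany and M. R. Almassalkhi, "Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits," arXiv:2606.01562, 2026.

[12] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, vol. 28, no. 2, 2018.

[13] E. Balas, "Disjunctive programming," *Ann. Discrete Math.*, vol. 5, 1979.

[14] R. K. Martin, R. L. Rardin, and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Oper. Res.*, vol. 38, no. 1, 1990.

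[15] OpenAI, "A direct proof of optimal Max-Cut hardness," preprint, github.com/openai/math, 2026.

[16] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, no. 2, 1978.

[17] N. Buchbinder and M. Feldman, "Deterministic algorithms for submodular maximization problems," *ACM Trans. Algorithms*, vol. 14, no. 3, 2018.

[18] R. Carr and S. Vempala, "Randomized metarounding," *Random Struct. Algorithms*, vol. 20, no. 3, 2002.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, no. 4, 2001.

[21] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil, "On two problems in the generation of program test paths," *IEEE Trans. Softw. Eng.*, vol. SE-2, no. 3, 1976.

[22] E. M. Arkin and C. H. Papadimitriou, "On negative cycles in mixed graphs," *Oper. Res. Lett.*, vol. 4, no. 3, 1985.
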